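# A SHORT PROOF OF CONSISTENCY AND ASYMPTOTIC NORMALITY FOR AN ALGORITHM THAT COMPUTES QUASI-STATIONARY DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Keywords:** Quasi-stationary distribution, urn process, Perron–Frobenius theorem, martingales.

**Abstract**

The quasi-stationary distribution of a finite absorbing Markov chain can be estimated by restarting the chain, after each absorption, from its past occupation measure. Blanchet, Glynn and Zheng proved that this estimator is consistent and that, under a spectral condition, it satisfies a Central Limit Theorem (CLT). We give a short proof of their theorem, with the same hypotheses and the same covariance matrix. Consistency follows because Cesàro averaging preserves asymptotic non-negativity. The CLT follows from an exact linear recursion for the centred visit counts. Apart from elementary facts, we use only the Perron–Frobenius theorem and the strong law and CLT for martingales.

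2020 Mathematics Subject Classification: Primary 60J22; Secondary 60J10, 60F05

## 1. Introduction

The algorithm studied here is used in physics to simulate systems conditioned on survival [9], and was proposed earlier as an urn scheme [1]. A Markov chain is run until it is absorbed, and is then restarted from a state drawn from the record of all its past visits. The main theorem of Blanchet, Glynn and Zheng [7, Theorem 3.1] says that the normalized record converges to the quasi-stationary distribution. It also gives Gaussian fluctuations when the spectral gap is large enough.

One route to such results embeds the urn in a multitype branching process and applies the limit theory of those processes [1, 2, 15]. A second route is stochastic approximation. The proof in [7] establishes global stability of a nonlinear ODE and verifies the hypotheses of two general theorems from [16], in thirteen lemmas and two propositions. Benaïm and Cloez [5] update the estimate after every transition. They use a flow, a Poisson equation, asymptotic pseudo-trajectories and a general CLT for stochastic approximation. The recent treatment of reducible chains in [4] also relies on the flow.

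Much of the urn literature assumes that the expected number of balls added does not depend on the colour drawn [3, 12, 17, 18]. This fails here, because the mean absorption time depends on the starting state. Zhang treats unbalanced urns, proving the strong law by supermartingales in [20] and by stochastic approximation in [21, 22], and proving a CLT in [21].

Many of these works cover more general models. Our aim is to prove the theorem of [7] with as little machinery as possible. The simplifications are as follows:

- Consistency is reduced to one implication between two inequalities, which is then iterated (Section 4.1). No ODE, Lyapunov function, time change or branching process appears, and no a priori upper bound on the average run length is needed.
- The CLT is derived from a recursion that is exactly linear (Section 4.2). There is no vector field to linearize, no localization, and no separate proof of tightness for the estimator.

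The first argument is the main contribution, and we know of no earlier occurrence of it. Its starting point, identity (6) below, is standard for urns; see, for example, [22]. Related ideas are the confinement of limit points of occupation measures to a convex hull in [6], and the iterated averaging in [10].

The second argument is a short version of a classical one. Comparison with a recursion having deterministic coefficients goes back to Sacks [19] and Fabian [11]. The closest treatment is [21], where products of random matrices are replaced by deterministic products. Here that step is a single telescoping inequality. Projecting away the principal direction is a familiar device for urns, and the adapted norm in Lemma 4.1 is standard in stability theory.

We do not treat the projected and averaged algorithms, which are the subject of separate results in [7].

Section 2 recalls the facts needed about quasi-stationary distributions. Section 3 gives the martingale tools, the algorithm and the theorem. Section 4 contains the complete proof.

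## 2. Quasi-stationary Distributions: Background

Let $\{X_k : k\ge 0\}$ be a Markov chain on $\{0,1,\dots,d\}$ for which $0$ is absorbing. Let $Q$ be the restriction of its transition matrix to $\{1,\dots,d\}$. Vectors are columns, a prime denotes transposition, and $|\cdot|$ is the Euclidean norm. We write $\mathbf e_x$ for the $x$-th unit vector and $\mathbf e$ for the vector of ones.

**Assumption 1.** *The matrix $Q$ is irreducible, and $Q^k\to0$ as $k\to\infty$.*

We use the Perron–Frobenius theorem in the following form [14, Chapter 8]. The spectral radius $r$ of an irreducible non-negative matrix $M$ is an algebraically simple eigenvalue. It has strictly positive left and right eigenvectors $\nu$ and $h$, and no other eigenvalue has a positive left or right eigenvector. If all entries of $M$ are positive and $\nu'h=1$, then $r^{-m}M^m\to h\nu'$.

Let $\lambda_*<1$ be the spectral radius of $Q$. The *quasi-stationary distribution* is the unique probability vector $\mu_*$ with $\mu_*'Q=\lambda_*\mu_*'$. Put

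$$R=(I-Q)^{-1}=\sum_{k\ge0}Q^k,\qquad T_*=\frac1{1-\lambda_*}.$$

Then $\mu_*'R=T_*\mu_*'$. All entries of $R$ are positive, even if $Q$ is periodic. Hence there is a strictly positive vector $h$ such that

$$T_*^{-m}R^m\longrightarrow h\mu_*'\qquad\text{as } m\to\infty. \tag{1}$$

## 3. Martingale Analysis of the Algorithm

### 3.1. Basic Martingale Tools

Let $\{\mathcal F_k\}$ be a filtration. We use two textbook results for random vectors.

**Strong law** [13, Theorem 2.18]. *If $\{\zeta_k\}$ are martingale differences with $\sup_kE|\zeta_k|^2<\infty$, then $n^{-1}\sum_{k=1}^n\zeta_k\to0$ almost surely.*

**Martingale CLT** [13, Corollary 3.1, with the Cramér–Wold device]. *For each $n$, let $\{\zeta_{n,k}:1\le k\le n\}$ be square-integrable martingale differences for $\{\mathcal F_k\}$. Suppose that, for a deterministic matrix $V$ and some $p>2$,*

$$\sum_{k=1}^nE(\zeta_{n,k}\zeta_{n,k}'\mid\mathcal F_{k-1})\to V\ \text{ in probability},\qquad \sum_{k=1}^nE|\zeta_{n,k}|^p\to0 .$$

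*Then $\sum_{k=1}^n\zeta_{n,k}\Rightarrow N(0,V)$.*

### 3.2. The Algorithm in Counting Form

A *tour* is a run of the chain up to its absorption time $\tau$. Its vector of visit counts is $\xi=\sum_{k=0}^{\tau-1}\mathbf e_{X_k}$, so $\mathbf e'\xi=\tau\ge1$. We write $P_\mu$ and $E_\mu$ for a tour whose starting state has law $\mu$.

Fix any probability vector $\mu_0$ on $\{1,\dots,d\}$ and any real number $T_0\ge1$.

**Notation:**

- $\mathcal F_n$ is the $\sigma$-field generated by the first $n$ tours.
- Given $\mathcal F_n$, tour $n+1$ has law $P_{\mu_n}$. Its count vector is $\xi_{n+1}$ and its length is $\tau_{n+1}$.
- The cumulative counts, their total, the estimator and the average tour length are

$$U_n=T_0\mu_0+\sum_{k=1}^n\xi_k,\qquad S_n=\mathbf e'U_n,\qquad \mu_n=\frac{U_n}{S_n},\qquad T_n=\frac{S_n}{n+1}. \tag{2}$$

These definitions are equivalent to the recursions of [7], namely

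$$\mu_{n+1}=\mu_n+\frac{\xi_{n+1}-\tau_{n+1}\mu_n}{(n+1)T_n+\tau_{n+1}},\qquad T_{n+1}=T_n+\frac{\tau_{n+1}-T_n}{n+2}.$$

Every tour has length at least one, so $T_n\ge1$. Next, $E_\mu\xi'=\sum_k\mu'Q^k=\mu'R$. Finally, $|\xi|\le\tau$, and $P_\mu(\tau>k)=\mu'Q^k\mathbf e$ decays geometrically, uniformly in $\mu$. Therefore

$$E(\xi_{n+1}\mid\mathcal F_n)=R'\mu_n,\qquad \sup_nE|\xi_n|^p<\infty\quad\text{for every }p\ge1. \tag{3}$$

#### 3.2.1. Main Result: Consistency and CLT

Define the $d\times d$ matrices

$$\Pi=I-\mu_*\mathbf e',\qquad A=\frac{\Pi R'}{T_*},\qquad \Sigma=\frac1{T_*^2}\,E_{\mu_*}\big[(\xi-\tau\mu_*)(\xi-\tau\mu_*)'\big].$$

**Theorem 3.1** (Blanchet, Glynn and Zheng [7]). *Under Assumption 1, for every $\mu_0$ and every $T_0\ge1$, we have $(\mu_n,T_n)\to(\mu_*,T_*)$ almost surely. Suppose in addition that every eigenvalue $\bar\lambda\ne\lambda_*$ of $Q$ satisfies*

$$\operatorname{Re}\Big(\frac1{1-\bar\lambda}\Big)<\frac12\cdot\frac1{1-\lambda_*}. \tag{4}$$

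*Then $n^{1/2}(\mu_n-\mu_*)\Rightarrow N(0,V_0)$, where*

$$V_0=\int_0^\infty e^{(A-I/2)t}\,\Sigma\,e^{(A'-I/2)t}\,dt. \tag{5}$$

Formula (5) is equation (20) of [7]. The matrix $J$ there equals $A-I$, and our $\Sigma$ is the block of their noise covariance that corresponds to $\mu_n$.

*Sketch of Proof of Theorem 3.1:* By the strong law, $T_n\mu_n'f$ is asymptotically the Cesàro average of $\mu_k'Rf$. Asymptotic non-negativity therefore passes from $Rf$ to $f$, and (1) turns this into consistency. The vector $S_n(\mu_n-\mu_*)$ satisfies a linear recursion whose only random coefficient is $1/S_n$. Consistency lets us make that coefficient deterministic, after which the martingale CLT applies. The details follow. □

## 4. Proof of the Main Result

### 4.1. Proof of Theorem 3.1: Convergence

By (3), the strong law applies to the differences $\xi_{k+1}-R'\mu_k$. Since $U_n=(n+1)T_n\mu_n$, it gives, almost surely,

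$$T_n\mu_n'=\frac1{n+1}\sum_{k=0}^{n-1}\mu_k'R+o(1). \tag{6}$$

Fix an outcome for which (6) holds. Call a vector $f\in\mathbb R^d$ *good* if $\liminf_n\mu_n'f\ge0$. Every vector with non-negative entries is good. The key observation is that

$$Rf\ \text{ is good}\quad\Longrightarrow\quad f\ \text{ is good}.$$

Indeed, if $Rf$ is good, then the Cesàro averages of $\mu_k'Rf$ have non-negative lower limit. Multiplying (6) by $f$ gives $\liminf_nT_n\mu_n'f\ge0$. Since $T_n\ge1$, the vector $f$ is good.

Now suppose that $\mu_*'f>0$. By (1), all entries of $R^mf$ are positive for some $m$, so $R^mf$ is good. Applying the implication $m$ times shows that $f$ is good.

Taking $f=\mathbf e_x-a\mathbf e$ with any $a<\mu_*(x)$, we obtain $\liminf_n\mu_n(x)\ge\mu_*(x)$ for every $x$. Both $\mu_n$ and $\mu_*$ have total mass one, so $\mu_n\to\mu_*$. Multiplying (6) by $\mathbf e$ then gives $T_n\to\mu_*'R\mathbf e=T_*$. □

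### 4.2. Proof of Theorem 3.1: CLT

Assume (4). Below, $c$ denotes a finite deterministic constant that may change from line to line. For $t>0$ we write $t^A=\exp(A\log t)$. Put

$$D_n=\Pi U_n=S_n(\mu_n-\mu_*),\qquad \eta_{n+1}=\Pi(\xi_{n+1}-R'\mu_n).$$

By (3), the $\eta_n$ are martingale differences, bounded in $L^p$ for every finite $p$. Since $A\mu_*=\Pi\mu_*=0$, we have $\Pi R'\mu_n=T_*A(\mu_n-\mu_*)$. This gives the exact recursion

$$D_{n+1}=\Big(I+\frac{T_*}{S_n}A\Big)D_n+\eta_{n+1}. \tag{7}$$

We know that $T_*/S_n\sim1/n$ almost surely. We therefore compare $D_n$ with

$$G_n=\sum_{k=1}^n(n/k)^A\eta_k,\qquad\text{which satisfies}\qquad G_{n+1}=(1+1/n)^AG_n+\eta_{n+1}\quad(n\ge1). \tag{8}$$

#### 4.2.1. The Spectral Condition

**Lemma 4.1.** *There exist $\gamma\in(0,1/2)$ and a norm $\|\cdot\|$ on $\mathbb R^d$ whose operator norm satisfies $\|t^A\|\le t^\gamma$ for all $t\ge1$.*

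*Proof of Lemma 4.1:* We find the eigenvalues of $A$ by rank-one deflation, as in [8]. Take a basis whose first vector is $\mu_*$. In this basis the first column of $R'/T_*$ is $(1,0,\dots,0)'$, and the first column of $A$ is zero. The two matrices differ only in the first row, because their difference has range spanned by $\mu_*$. As $\lambda_*$ is simple, the eigenvalues of $A$ are therefore $0$ and the numbers $(1-\lambda_*)/(1-\bar\lambda)$, where $\bar\lambda\ne\lambda_*$ is an eigenvalue of $Q$.

By (4), some $\gamma\in(0,1/2)$ exceeds all their real parts. The Jordan form shows that $s^{-\gamma}s^A$ is bounded for $s\ge1$, so

$$\|v\|=\sup_{s\ge1}s^{-\gamma}|s^Av|$$

defines a norm. For $t\ge1$ we have $\|t^Av\|=t^\gamma\sup_{s\ge1}(st)^{-\gamma}|(st)^Av|\le t^\gamma\|v\|$. □

#### 4.2.2. The Weighted Martingale Sum

**Lemma 4.2.** *We have $E\|G_n\|\le c\,n^{1/2}$ and $n^{-1/2}G_n\Rightarrow N(0,T_*^2V_0)$.*

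*Proof of Lemma 4.2:* Set $\zeta_{n,k}=n^{-1/2}(n/k)^A\eta_k$. For fixed $p\in[2,1/\gamma)$, Lemma 4.1 and the equivalence of norms give

$$\sum_{k=1}^nE|\zeta_{n,k}|^p\le c\,n^{-p/2}\sum_{k=1}^n(n/k)^{p\gamma}\le c\,n^{1-p/2}.$$

For $p=2$, orthogonality of martingale differences yields $E|G_n|^2\le cn$, which proves the first claim. Any $p\in(2,1/\gamma)$ gives the moment condition of the martingale CLT.

Let $\Gamma(\mu)$ be the covariance matrix of $\Pi\xi=\xi-\tau\mu_*$ under $P_\mu$. Since $P_\mu$ is linear in $\mu$, the function $\Gamma$ is a polynomial, so it is bounded and continuous on the set of probability vectors. Also $E_{\mu_*}\Pi\xi=T_*A\mu_*=0$, so $\Gamma(\mu_*)=T_*^2\Sigma$. Now

$$\sum_{k=1}^nE(\zeta_{n,k}\zeta_{n,k}'\mid\mathcal F_{k-1})=\frac1n\sum_{k=1}^n(n/k)^A\,\Gamma(\mu_{k-1})\,(n/k)^{A'}.$$

The right side is the integral over $s\in(0,1]$ of the summand with index $k=\lceil ns\rceil$. This integrand has norm at most $c\,s^{-2\gamma}$, which is integrable. Since $\mu_n\to\mu_*$, dominated convergence shows that the right side tends almost surely to

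$$T_*^2\int_0^1s^{-A}\,\Sigma\,s^{-A'}\,ds.$$

The substitution $s=e^{-t}$ identifies this limit as $T_*^2V_0$, and the martingale CLT applies. □

#### 4.2.3. Comparison and Final Argument

**Lemma 4.3.** *We have $n^{-1/2}(D_n-G_n)\to0$ in probability.*

*Proof of Lemma 4.3:* Put $\Delta_n=D_n-G_n$ and

$$K_n=I+\frac{T_*}{S_n}A-(1+1/n)^A .$$

Since $S_n/n\to T_*$ and $(1+1/n)^A=I+A/n+O(n^{-2})$, we have $nK_n\to0$ almost surely. Subtracting (8) from (7) gives

$$\Delta_{n+1}=\big((1+1/n)^A+K_n\big)\Delta_n+K_nG_n .$$

Fix $\beta\in(\gamma,1/2)$ and $\varepsilon>0$. Because $(1+1/n)^\beta-(1+1/n)^\gamma\sim(\beta-\gamma)/n$, there is an almost surely finite random index $n_0\ge1$ such that, for all $n\ge n_0$,

$$\|K_n\|\le\varepsilon/n\qquad\text{and}\qquad(1+1/n)^\gamma+\|K_n\|\le(1+1/n)^\beta .$$

For these $n$, Lemma 4.1 gives

$$\frac{\|\Delta_{n+1}\|}{(n+1)^\beta}\le\frac{\|\Delta_n\|}{n^\beta}+\varepsilon\,\frac{\|G_n\|}{n^{1+\beta}} .$$

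Summing, we obtain for $n\ge n_0$

$$\frac{\|\Delta_n\|}{n^{1/2}}\le n^{\beta-1/2}\|\Delta_{n_0}\|+\varepsilon L_n,\qquad\text{where}\quad L_n=n^{\beta-1/2}\sum_{k=1}^n\frac{\|G_k\|}{k^{1+\beta}} .$$

The first term on the right tends to zero almost surely, and $P(n_0>n)\to0$. The variable $L_n$ depends on neither $\varepsilon$ nor $n_0$, and Lemma 4.2 gives

$$EL_n\le c\,n^{\beta-1/2}\sum_{k=1}^nk^{-1/2-\beta}\le c .$$

By Markov's inequality, for every $\delta>0$,

$$\limsup_nP\big(n^{-1/2}\|\Delta_n\|>2\delta\big)\le c\,\varepsilon/\delta .$$

Letting $\varepsilon\to0$ proves the lemma. □

Lemmas 4.2 and 4.3 give $n^{-1/2}D_n\Rightarrow N(0,T_*^2V_0)$. Since $n/S_n\to1/T_*$ almost surely, Slutsky's lemma yields

$$n^{1/2}(\mu_n-\mu_*)=\frac n{S_n}\,n^{-1/2}D_n\Rightarrow N(0,V_0).$$

This completes the proof of Theorem 3.1. □

## References

[1] Aldous, D., Flannery, B., and Palacios, J. L. (1988). Two applications of urn processes: the fringe analysis of search trees and the simulation of quasi-stationary distributions of Markov chains. *Probability in the Engineering and Informational Sciences,* **2**, pp. 293–307.

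[2] Athreya, K. B. and Karlin, S. (1968). Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Annals of Mathematical Statistics,* **39**, pp. 1801–1817.

[3] Bai, Z.-D. and Hu, F. (2005). Asymptotics in randomized urn models. *Annals of Applied Probability,* **15**, pp. 914–940.

[4] Benaïm, M., Berah, T., and Germain, P. (2026). Selection principles for quasi-stationary distributions and reinforcement processes. arXiv:2606.25857.

[5] Benaïm, M. and Cloez, B. (2015). A stochastic approximation approach to quasi-stationary distributions on finite spaces. *Electronic Communications in Probability,* **20**. arXiv:1405.0448.

[6] Benaïm, M., Ledoux, M., and Raimond, O. (2002). Self-interacting diffusions. *Probability Theory and Related Fields,* **122**, pp. 1–41.

[7] Blanchet, J., Glynn, P., and Zheng, S. (2016). Analysis of a stochastic approximation algorithm for computing quasi-stationary distributions. *Advances in Applied Probability,* **48**, pp. 792–811. Numbering refers to the version of 17 October 2014.

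[8] Brauer, A. (1952). Limits for the characteristic roots of a matrix IV: applications to stochastic matrices. *Duke Mathematical Journal,* **19**, pp. 75–91.

[9] De Oliveira, M. M. and Dickman, R. (2005). How to simulate the quasistationary state. *Physical Review E,* **71**, 016129.

[10] Del Moral, P. and Miclo, L. (2004). On convergence of chains with occupational self-interactions. *Proceedings of the Royal Society of London A,* **460**, pp. 325–346.

[11] Fabian, V. (1968). On asymptotic normality in stochastic approximation. *Annals of Mathematical Statistics,* **39**, pp. 1327–1332.

[12] Gouet, R. (1997). Strong convergence of proportions in a multicolor Pólya urn. *Journal of Applied Probability,* **34**, pp. 426–435.

[13] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

[14] Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis,* 2nd edition. Cambridge University Press.

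[15] Janson, S. (2004). Functional limit theorems for multitype branching processes and generalized Pólya urns. *Stochastic Processes and their Applications,* **110**, pp. 177–245.

[16] Kushner, H. and Yin, G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications.* Springer, New York.

[17] Laruelle, S. and Pagès, G. (2013). Randomized urn models revisited using stochastic approximation. *Annals of Applied Probability,* **23**, pp. 1409–1436.

[18] Neri, M. and Pinto, P. (2026). Quantitative limit theorems for generalized Pólya urns with applications to random tree models. arXiv:2607.07309.

[19] Sacks, J. (1958). Asymptotic distribution of stochastic approximation procedures. *Annals of Mathematical Statistics,* **29**, pp. 373–405.

[20] Zhang, L.-X. (2012). The Gaussian approximation for generalized Friedman's urn model with heterogeneous and unbalanced updating. *Science China Mathematics,* **55**, pp. 2379–2404.

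[21] Zhang, L.-X. (2016). Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. *Annals of Applied Probability,* **26**, pp. 3630–3658.

[22] Zhang, L.-X. (2022). Convergence of randomized urn models with irreducible and reducible replacement policy. arXiv:2204.04810.
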